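# The minimal number of layers of a ReLU perceptron for weighted selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many layers a perceptron of limited width needs to compute exactly a continuous function that is defined by sorting. Given are \(n\) numbers, each with a fixed mass. We discuss two selection problems: QUANTILE, where one wants the largest \(t\) such that the numbers that are at least \(t\) carry at least a prescribed mass, and INDEX, where they must carry at least mass \(t\). Both are solved with three layers and \(O(n^2)\) units if hard-limiting units may be used besides ReLU units. With ReLU units only, QUANTILE is solved with \(\log_2 n+O(1)\) layers of width \(O(n^2)\). For INDEX with masses \(2^{-1},\dots,2^{-n}\), we show that width \(W\) requires at least \(n/\log_2(W+1)\) layers, whatever the weights. This bound is attained up to a factor \(1+o(1)\) when \(cn^2\le W\le 2^{o(n/\log n)}\), for a constant \(c\). Thus every fixed number of ReLU layers requires exponential width, although the function has only \(O(n^3)\) pieces on every line. If the masses are inputs too, then \((1-o(1))n^2\) ReLU units are needed at any depth, whereas \(O(n\log n)\) units suffice when hard-limiting units are allowed.

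Keywords: multi-layered perceptrons, minimal number of layers, ReLU networks, depth separation, sorting

## 1 Introduction

For perceptrons of unlimited width, the question of how many layers are needed has a short answer. Zwietering, Aarts & Wessels [24] showed that a hard-limiting perceptron needs exactly three layers to find the permutation that sorts \(n\) real numbers, and that \(O(n^2)\) units then suffice. Perceptrons with the ReLU response function compute precisely the continuous piecewise linear functions; see Arora et al. [2]. Brunck et al. [4] recently proved that three layers, that is, two hidden layers, suffice for all these functions. Two questions remain. How many layers are needed when the width is limited? And is anything lost by giving up the hard-limiting unit when the function to be computed is continuous? The second question concerns the value of branching, whose absence is the main obstacle to solving combinatorial problems with ReLU units; see Hertrich & Sering [7].

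Strong lower bounds for arbitrarily many layers are known for functions that were designed for the purpose. Telgarsky [19] uses functions with exponentially many pieces on a line. Safran [17] constructs, for each depth, a function for which one more layer saves exponentially many units. Krishnan & Mossel [8] separate depths for exact computation on binary inputs. For functions that arise from sorting, the published bounds are far weaker. Safran [16] shows that an \(m\)-layered ReLU perceptron for the maximum needs width \(\Omega(n^{1+1/(2^{m-2}-1)})\), and Dutta, Safran & Valiant [5] carry this over to the median. For approximate computation of benign functions, superpolynomial bounds meet barriers from circuit complexity; see Vardi et al. [21].

In this paper we answer both questions for a classical function. We attach a mass to each of the \(n\) numbers, sort the numbers and accumulate the masses. The first problem that we discuss, QUANTILE, asks where the accumulated mass reaches a given level; the weighted median is an example. The second, INDEX, asks where the accumulated mass meets the sorted numbers themselves. Its solution is the Sugeno integral with respect to an additive measure, or weighted \(h\)-index; see Sugeno [18] and Torra & Narukawa [20]. It is also an instance of the median formula of Li & Osher [9] for total variation denoising.

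For fixed masses, both problems are solved by three layers if the first layer contains the hard-limiting comparison units of [24]. For QUANTILE these units can be removed at the price of \(\log_2 n+O(1)\) layers. For INDEX they cannot. With masses \(2^{-1},\dots,2^{-n}\), the minimal number of layers of an exact ReLU perceptron of width \(W\) is
\[
(1+o(1))\,\frac{n}{\log_2 W},\qquad\text{provided that } cn^2\le W\le 2^{o(n/\log n)}.
\]
The lower bound holds for all widths and all real weights. Exponential width at fixed depth remains necessary if a single layer may sort or multiply its inputs. Hence hard-limiting units can save exponentially many units at every fixed depth of three or more, even for a monotone 1-Lipschitz function. If the masses are inputs, they also give a nearly quadratic saving at unlimited depth.

These bounds do not follow from counting the pieces of the function on lines or other subspaces, because there are too few pieces. Our starting point is the impossibility proof in [24], which compares a perceptron in two small spheres on a hyperplane where two numbers are equal. We compare it in exponentially many small spheres on the line where all numbers are equal. Along this line the solution of INDEX is linear, but its behaviour *next to* the line changes \(2^n-2\) times. We do not determine the width that a fixed number of ReLU layers needs for sorting itself.

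The paper is organized as follows. Section 2 describes the perceptrons and the two problems. Section 3.1 solves both problems with hard-limiting units, and Section 3.2 removes these units for QUANTILE. Sections 3.3 and 3.4 give the lower bound and the matching construction for INDEX. Sections 3.5 and 3.6 treat variable masses and approximate solutions. Concluding remarks and references follow.

## 2 Preliminaries

An \(m\)-layered perceptron (\(m\)-LP) has \(m-1\) hidden layers and one output unit, with connections between consecutive layers only. The output unit computes an affine function of its inputs. A hidden unit applies one of the response functions
\[
\rho(\lambda)=\max(\lambda,0),\qquad 
\theta(\lambda)=\begin{cases}1&\text{if }\lambda\ge0,\\0&\text{if }\lambda<0\end{cases}
\]
to an affine function of its inputs. We call the perceptron *ReLU* if all hidden units use \(\rho\), *hard-limiting* if they all use \(\theta\), and *mixed* if both are allowed. Weights and biases are arbitrary real numbers. The *width* is the largest number of units in a hidden layer. A value can be carried through a layer by \(\lambda=\rho(\lambda)-\rho(-\lambda)\). The maximum or minimum of \(K\) values is obtained by a tournament with \(\lceil\log_2K\rceil\) hidden ReLU layers of width \(O(K)\).

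Let \(n\ge2\) and \([n]=\{1,\dots,n\}\). For \(S\subseteq[n]\) we write \(\mathbf 1_S\) for its 0-1-vector, \(\mathbf 1=\mathbf 1_{[n]}\), and \(y(S)=\sum_{i\in S}y_i\). Unless stated otherwise, the *masses* \(y_1,\dots,y_n\) are fixed positive numbers with total \(Y=y([n])\le1\).

**Formulation 1 (QUANTILE)** Let a level \(a\in(0,Y]\) be fixed.

- Given \(x\in[0,1]^n\),
- Find the largest \(t\) such that \(y(\{i\mid x_i\ge t\})\ge a\).

We denote the solution by \(Q_a(x)\).

**Formulation 2 (INDEX)**

- Given \(x\in[0,1]^n\),
- Find the largest \(t\) such that \(y(\{i\mid x_i\ge t\})\ge t\).

We denote the solution by \(H(x)\). Directly from the definition,
\[
H(x)=\max_{S\ne\emptyset}\ \min\Big(\min_{i\in S}x_i,\ y(S)\Big). \tag{1}
\]
So \(H\) is continuous, piecewise linear, monotone, and 1-Lipschitz for the maximum norm. We speak of *variable masses* if \(y\in[0,1]^n\) is part of the input. A perceptron *solves* a problem if its output equals the solution for every input.

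Let \(\pi\) be a permutation with \(x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\). Put \(P_k=y_{\pi(1)}+\dots+y_{\pi(k)}\) and \(P_0=0\).

**Lemma 1** *For fixed or variable masses, let \(k\) be the last index with \(x_{\pi(k)}\ge P_{k-1}\). Then*
\[
H=\min(x_{\pi(k)},P_k)=\sum_{l=1}^n\big(\rho(x_{\pi(l)}-P_{l-1})-\rho(x_{\pi(l)}-P_l)\big). \tag{2}
\]

**Proof**
In (1) it suffices to take the sets \(\{\pi(1),\dots,\pi(l)\}\), so \(H=\max_l\min(x_{\pi(l)},P_l)\). The terms with \(l<k\) are at most \(P_{k-1}\), and those with \(l>k\) are at most \(x_{\pi(k+1)}<P_k\). Hence term \(k\) is the largest. In the sum in (2), term \(l\) equals \(y_{\pi(l)}\) for \(l<k\), equals \(\min(x_{\pi(k)},P_k)-P_{k-1}\) for \(l=k\), and vanishes for \(l>k\). ∎

**Corollary 1** *For fixed or variable masses, the part of the domain that lies in an affine subspace of dimension \(r\ge1\) is covered by at most \(2n^{2r+1}\) convex sets on each of which \(H\) is affine.*

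**Proof**
The hyperplanes \(x_i=x_j\) that do not contain the subspace cut it into at most \(n^{2r}\) closed cells. On each cell a single \(\pi\) can be used. By Lemma 1 the cell is covered by the \(n\) sets \(P_{k-1}\le x_{\pi(k)}\le P_k\), where \(H=x_{\pi(k)}\), and the \(n\) sets \(x_{\pi(k+1)}\le P_k\le x_{\pi(k)}\), where \(H=P_k\). Here \(x_{\pi(n+1)}=0\). ∎

## 3 Main Results

We first show that the two problems are equally easy for mixed perceptrons. The remaining subsections show that they differ greatly for ReLU perceptrons.

### 3.1 A mixed 3-LP for QUANTILE and INDEX

Following [24], we use the comparison units \(h_{ij}=\theta(x_i-x_j)\) for \(i<j\), and put \(h_{ji}=1-h_{ij}\). Let \(\pi\) order equal numbers by their index. Then the mass that precedes \(j\) in the sorted list is
\[
p_j=\sum_{i\ne j}y_ih_{ij},
\]
which is an affine function of the comparison units. The first layer consists of these units and the \(n\) units \(\rho(x_j)=x_j\). By (2),
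\[
H(x)=\sum_{j=1}^n\big(\rho(x_j-p_j)-\rho(x_j-p_j-y_j)\big). \tag{3}
\]
Similarly, \(Q_a(x)=\sum_jx_j\big(\theta(p_j+y_j-a)-\theta(p_j-a)\big)\). Choose \(C>0\) such that \(C(y(S)-a)\le-1\) whenever \(y(S)<a\). For \(\lambda=y(S)-a\) we then have \(x_j\theta(\lambda)=\rho(x_j+C\lambda)-\rho(C\lambda)\). This proves the following theorem.

**Theorem 1** *For fixed masses, QUANTILE and INDEX can each be solved by a mixed 3-LP with \(\frac12n(n+1)\) units in the first hidden layer and at most \(4n\) ReLU units in the second.*

### 3.2 A ReLU perceptron with few layers for QUANTILE

A ReLU perceptron cannot produce the bit \(\theta(x_i-x_j)\). It can, however, produce such bits multiplied by the gap between two successive sorted numbers, and it can go on computing at that scale. The integral in the next lemma is the Lovász extension of a set function; see Lovász [10].

**Lemma 2** *Let \(F\) be a real function on the subsets of \([K]\). Suppose that \(F(S)\) is computed from \(\mathbf 1_S\) by a hard-limiting perceptron with \(r\) hidden layers and \(N\) hidden units. Then*
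\[
\widehat F(z)=\int_0^\infty\big(F(\{i\mid z_i>s\})-F(\emptyset)\big)\,ds,\qquad z\in\mathbb R^K,
\]
*is computed by a ReLU perceptron with \(\lceil\log_2K\rceil+r+4\) layers and width \(O(K(K+N))\).*

**Proof**
The first layer replaces \(z_i\) by \(\rho(z_i)\), which does not change \(\widehat F\). So let \(z\ge0\), with sorted values \(z_{(1)}\ge\dots\ge z_{(K)}\), and put \(z_{(K+1)}=0\). We use the identity
\[
z_{(1)}+\dots+z_{(k)}=\min_j\Big(kz_j+\sum_i\rho(z_i-z_j)\Big);
\]
see Ogryczak & Tamir [14], and Nagler [13] for a related use in ReLU networks. Every term on the right is at least the left-hand side, with equality for \(z_j=z_{(k)}\). Hence \(1+\lceil\log_2K\rceil\) further hidden layers of width \(O(K^2)\) give all sorted values.

Put \(g_k=z_{(k)}-z_{(k+1)}\) and \(S_k=\{i\mid z_i\ge z_{(k)}\}\). One more layer gives
\[
b_{ik}=\rho(z_i-z_{(k+1)})-\rho(z_i-z_{(k)})=\begin{cases}g_k&\text{if }i\in S_k,\\0&\text{otherwise.}\end{cases} \tag{4}
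\]
On 0-1-inputs, the argument \(\lambda\) of a hard-limiting unit takes finitely many values. After rescaling we may therefore assume \(\lambda\notin(-1,0)\). Then
\[
g\,\theta(\lambda)=\rho(g\lambda+g)-\rho(g\lambda)\qquad\text{for all }g\ge0. \tag{5}
\]
Here \(g\lambda\) is a linear combination of \(g\) and of the inputs of the unit multiplied by \(g\). Starting from (4), \(r\) layers of type (5) thus give \(g_kF(S_k)\) for all \(k\) in parallel. The output unit forms \(\widehat F(z)=\sum_kg_k(F(S_k)-F(\emptyset))\). ∎

For \(F(S)=\theta(y(S)-a)\) we have \(\widehat F(x)=Q_a(x)\), which proves the following theorem.

**Theorem 2** *For all fixed masses and every fixed level, QUANTILE can be solved by a ReLU perceptron with \(\lceil\log_2n\rceil+5\) layers and width \(O(n^2)\).*

### 3.3 No small ReLU perceptron with few layers for INDEX

We prove the lower bound for a wider class of networks. A *layer with \(T\) tests* is a continuous map \(\Phi\) between Euclidean spaces, together with \(T\) affine functions on its domain, called tests, such that \(\Phi\) is affine on each cell. A *cell* is the set of all points at which the tests have prescribed signs in \(\{-,0,+\}\).

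A ReLU layer of width \(W\) has \(W\) tests. A layer that sorts \(W\) affine functions of its input, or takes maxima over groups of them, has \(\frac12W(W-1)\) tests. Passing values on unchanged costs no tests, so connections that skip layers are included. A *network with \(T_1,\dots,T_d\) tests* is a composition of \(d\) such layers, followed by an affine function.

For such a layer or network \(f\), and every point \(p\), we have \(f(p+w)=f(p)+f'(p;w)\) for all sufficiently small \(w\), where \(f'(p;w)\) is the one-sided directional derivative. We call the function \(f'(p;\cdot)\) the *germ* of \(f\) at \(p\).

The next lemma combines two familiar facts. The signs of the tests determine the germ; see Griewank [6]. And few sign patterns occur along a line; see Montúfar et al. [12], Raghu et al. [15] and Telgarsky [19]. What matters here is that the germ describes all directions, including those that leave the line.

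**Lemma 3** *Let \(f\) be a network with \(T_1,\dots,T_d\) tests, and let \(\Omega\) be a relatively open convex subset of an affine subspace of its domain. There are at most \(2^{T_1+\dots+T_d}\) convex sets, open in \(\Omega\) and with dense union, on each of which \(f\) is affine and has a constant germ. If \(\Omega\) is a line segment, then \(\prod_l(T_l+1)\) sets suffice.*

**Proof**
Let \(z\) and \(z'\) lie in one cell of a layer \(\Phi\), and let \(u\) be any direction. For small \(\varepsilon>0\), a test that is non-zero at \(z\) keeps its sign at \(z+\varepsilon u\). A test that vanishes at \(z\) takes the sign of its linear part at \(u\). The same holds at \(z'\). So \(z+\varepsilon u\) and \(z'+\varepsilon u\) lie in one cell \(C\) for all small \(\varepsilon>0\). By continuity, \(\Phi\) is affine on the closure of \(C\), which contains \(z\) and \(z'\). Hence \(\Phi'(z;u)=\Phi'(z';u)\). The germ of \(f\) is the composition of the germs of its layers, so it is determined by the signs of all tests.

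We now refine \(\Omega\) layer by layer. Suppose that the input of layer \(l\) is affine on each of the current sets. On such a set, each test of that layer is either identically zero or non-zero outside a hyperplane. Removing these hyperplanes leaves at most \(2^{T_l}\) open convex parts, and at most \(T_l+1\) parts in dimension one. On each part the signs of the tests are constant, so the input of the next layer is again affine. The lemma follows by induction. ∎

Next, we determine the germs of \(H\) on the segment \(\Omega=\{t\mathbf 1\mid 0<t<Y\}\). From (1) we find, for \(0\le\delta\le1-t\),
\[
H(t\mathbf 1+\delta\mathbf 1_S)=\max\big(t,\ \min(t+\delta,\ y(S))\big). \tag{6}
\]
Thus \(H(t\mathbf 1)=t\) is linear on \(\Omega\), whereas
\[
H'(t\mathbf 1;\mathbf 1_S)=\begin{cases}1&\text{if }y(S)>t,\\0&\text{if }y(S)\le t.\end{cases} \tag{7}
\]
Let \(\sigma\) be the number of distinct values among the sums \(y(S)\). These values cut \((0,Y)\) into \(\sigma-1\) open intervals. If \(t<t'\) lie in different intervals, then \(t<y(S)<t'\) for some \(S\), and the derivatives (7) at \(t\) and \(t'\) differ by 1.

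Suppose that \(f\) solves INDEX or, more generally, that \(f-H\) has a Lipschitz constant smaller than \(\frac12\) for the maximum norm. Then \(f\), too, has different germs at \(t\mathbf 1\) and \(t'\mathbf 1\). So no set of Lemma 3 meets two of the intervals. By density, every interval meets one of the sets. Hence
\[
\prod_{l=1}^d(T_l+1)\ \ge\ \sigma-1. \tag{8}
\]

The argument also applies to the associated classification problem, which asks whether \(H(x)\ge t\). Its solution is
\[
\chi(x,t)=\theta\Big(\sum_iy_i\,\theta(x_i-t)-t\Big).
\]
Suppose that \(\theta(f)=\chi\) almost everywhere on \([0,1]^{n+1}\). Let \(p=(\tau\mathbf 1,\tau)\), with \(\tau\) in one of the \(\sigma-1\) intervals. Let \(U_S\) be the open cone of all \((u,s)\) with \(u_i>s\) for \(i\in S\) and \(u_i<s\) for \(i\notin S\). Near \(p\) we have \(\chi=\theta(y(S)-\tau)\) on \(p+U_S\). Taking \(S=\emptyset\) and \(S=[n]\), we see that \(f(p)=0\) by continuity. Consequently, almost everywhere on \(U_S\), the germ \(f'(p;\cdot)\) is non-negative if \(y(S)>\tau\) and negative if \(y(S)<\tau\). Again different intervals give different germs, and (8) follows. We have proved the following theorem.

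**Theorem 3** *Let the masses have \(\sigma\) distinct subset sums, and let \(f\) be a network with \(T_1,\dots,T_d\) tests. Then \(\prod_l(T_l+1)\ge\sigma-1\) in each of the following cases:*

(i) *\(f\) solves INDEX;*

(ii) *\(f-H\) has a Lipschitz constant smaller than \(\frac12\) on \([0,1]^n\), for the maximum norm;*

(iii) *\(\theta(f)=\chi\) almost everywhere on \([0,1]^{n+1}\).*

*In particular, if all subset sums are distinct, then every ReLU \(m\)-LP of width \(W\) that solves INDEX satisfies \((W+1)^{m-1}\ge2^n-1\).*

The subset sums are distinct for \(y_i=2^{-i}\), and also for almost every choice of the masses. Note that \(\chi\) is computed by only \(n+1\) hard-limiting units, with one connection that skips a layer.

Products and other continuous piecewise polynomial units do not remove the exponential bound at fixed depth.

**Corollary 2** *Allow each layer to be continuous and polynomial of degree at most \(D\ge1\) on each of its cells. If such a network solves INDEX, then \(\prod_{l=1}^d(T_lD^{l-1}+1)\ge\sigma-1\).*

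**Proof**
Refine the segment \(\Omega\) as in Lemma 3. On a current interval, a test of layer \(l\) is a polynomial in \(t\) of degree at most \(D^{l-1}\). So we end with at most \(\prod_l(T_lD^{l-1}+1)\) open intervals, separated by single points, on which all signs are constant.

For \(z\) in a fixed cell and a fixed direction \(u\), the cell entered by \(z+\varepsilon u\) is fixed, so \(\Phi'(z;u)\) is a polynomial in \(z\). Since \(\Phi\) is locally Lipschitz, \(\Phi'(z;u)\) is jointly continuous in such \(z\) and in \(u\), and the chain rule holds for directional derivatives. Hence \(t\mapsto f'(t\mathbf 1;u)\) is continuous on each interval. By (7), none of the \(\sigma-2\) subset sums in \((0,Y)\) can lie inside an interval. ∎

### 3.4 A ReLU perceptron for INDEX with asymptotically minimal depth

Let all masses be multiples of \(\eta=2^{-B}\), and let \(Y<1\). We reduce INDEX to QUANTILE at a level whose binary digits are computed by the perceptron. Let \(A=\{0,\eta,\dots,1-\eta\}\). For \(a\in A\), put \(R_a(x)=\min(a,Q_a(x))\) if \(0<a\le Y\), and \(R_a(x)=0\) otherwise.

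**Lemma 4** *We have \(R_a(x)\le H(x)\) for all \(a\in A\). The level \(a^*=\eta\lceil H(x)/\eta\rceil\) belongs to \(A\) and gives equality.*

**Proof**
For \(0<a\le Y\), take \(S=\{i\mid x_i\ge Q_a(x)\}\) in (1). For the other levels, use \(H\ge0\). This gives the inequality, and also the equality if \(H(x)=0\).

Otherwise, let \(S\) attain the maximum in (1). Since \(y(S)\) is a multiple of \(\eta\) and is at least \(H(x)\), we have \(0<a^*\le y(S)\le Y\). Hence \(Q_{a^*}(x)\ge\min_{i\in S}x_i\ge H(x)\). Also \(a^*\ge H(x)\). ∎

The perceptron has three consecutive parts.

*An estimate.* Let \(\psi(\lambda)=\frac2\eta\big(\rho(\lambda+\frac\eta2)-\rho(\lambda)\big)\). This function equals 1 for \(\lambda\ge0\) and 0 for \(\lambda\le-\frac\eta2\). Put
\[
E(x)=\max_j\ \min\Big(x_j,\ \sum_iy_i\,\psi(x_i-x_j)\Big). \tag{9}
\]
Taking for \(j\) the index of the smallest number in an optimal set of (1) gives \(E\ge H\). Comparing term \(j\) with the set \(\{i\mid x_i>x_j-\frac\eta2\}\) in (1) gives \(E\le H+\frac\eta2\). Therefore \(-\frac\eta2\le a^*-E<\eta\), and at least one of the three numbers
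\[
z=E,\qquad z=E+\tfrac\eta2,\qquad z=E+\eta
\]
lies in \([a^*,a^*+\frac\eta2]\). This part takes \(\lceil\log_2n\rceil+2\) hidden layers of width \(O(n^2)\).

*The digits.* To each of the three numbers we apply bit extraction; see Bartlett et al. [3], and Lu et al. [11] for the use of shifted copies. Suppose that \(z\in[a,a+\frac\eta2]\) with \(a\in A\), and let \(q\le B\). For \(j=1,\dots,2^q-1\), the value \(s_j=\psi(z-j2^{-q})\) is 1 if \(a\ge j2^{-q}\), and 0 otherwise. Every function of \(\lfloor2^qa\rfloor=\sum_js_j\) is then an affine function of the \(s_j\). In particular, this holds for each of the first \(q\) binary digits of \(a\).

The remainder \(z-2^{-q}\sum_js_j\) lies in \([a',a'+\frac\eta2]\), where \(a'\) consists of the remaining digits of \(a\). We repeat the step with thresholds \(j2^{-2q}\), and so on, taking fewer digits in the last step if necessary. After \(\lceil B/q\rceil\) hidden layers we have a vector \(\beta\in\mathbb R^B\). It consists of the digits of \(a\) if \(z\in[a,a+\frac\eta2]\); for other \(z\) we make no claim about it. The three copies, together with the carried digits and the carried input \(x\), have width at most \(6\cdot2^q+6B+n\).

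*The evaluation.* We sort \(x\) and form \(g_k\), \(S_k\) and \(b_{ik}\) as in Lemma 2. For \(\beta\in\mathbb R^B\) put
\[
L_k=\frac1\eta\Big(\sum_iy_ib_{ik}-\sum_{j=1}^B2^{-j}\min(g_k,\beta_j)\Big),
\]
\[
\Psi(x,\beta)=\min\Big(\sum_{j=1}^B2^{-j}\beta_j,\ \sum_{k=1}^n\big(\rho(L_k+g_k)-\rho(L_k)\big)\Big).
\]
Suppose that \(\beta\) consists of the digits of some \(a\in A\). Since \(0\le g_k\le1\), we get \(L_k=g_k(y(S_k)-a)/\eta\), and \((y(S_k)-a)/\eta\) is an integer. By (5), the sum over \(k\) equals \(\sum_kg_k\theta(y(S_k)-a)\). Hence \(\Psi(x,\beta)=R_a(x)\).

It remains to make the other vectors \(\beta\) harmless. The function \(\Psi\) is continuous and piecewise linear, so it has a Lipschitz constant \(C\) in \(\beta\) for the 1-norm, uniformly in \(x\). Put
\[
\Psi^*(x,\beta)=\Psi(x,\beta)-C\sum_{j=1}^B\min(|\beta_j|,|1-\beta_j|).
\]
Rounding \(\beta\) to a nearest 0-1-vector and using Lemma 4, we see that \(\Psi^*(x,\beta)\le H(x)\) for every \(\beta\). Equality holds for the digits of \(a^*\). So the maximum of \(\Psi^*\) over the three copies is \(H(x)\). This part takes \(\log_2n+O(1)\) layers of width \(O(n(n+B))\).

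Choosing \(q=\min(B,\lfloor\log_2(W/12)\rfloor)\), we obtain the following theorem.

**Theorem 4** *There is an absolute constant \(c\) with the following property. If the fixed masses are multiples of \(2^{-B}\) with total smaller than 1, and \(W\ge c\,n(n+B)\), then INDEX can be solved by a ReLU perceptron of width at most \(W\) with at most*
\[
\frac{B}{\log_2W-5}+2\log_2n+c
\]
*layers.*

For \(y_i=2^{-i}\) we have \(B=n\) and \(\sigma=2^n\). Theorems 3 and 4 then give our main conclusion.

**Corollary 3** *Let \(m(n,W)\) be the minimal number of layers of a ReLU perceptron of width at most \(W\) that solves INDEX with masses \(2^{-1},\dots,2^{-n}\). Then \(m(n,W)\ge n/\log_2(W+1)\) for all \(W\ge1\). If \(W\ge2cn^2\) and \(\log W=o(n/\log n)\), then, as \(n\to\infty\),*
\[
m(n,W)=(1+o(1))\,\frac n{\log_2W}.
\]

### 3.5 No subquadratic ReLU perceptron for INDEX with variable masses

With variable masses the problem contains no numerical constants: by Lemma 1, every piece of \(H\) is a linear function with coefficients 0 and 1. Fixing the inputs \(y_i=2^{-i}\) shows that the bound \(\prod_l(T_l+1)\ge2^n-1\) still holds for every exact solution. In addition, there is now a quadratic bound that does not depend on the depth.

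We apply Lemma 3 to the convex set
\[
\Omega=\{(t\mathbf 1,y)\mid y_1,\dots,y_n>0,\ \ 0<t<y([n])<1\}.
\]
By (7), the germ of \(H\) at \((t\mathbf 1,y)\) determines which sets \(S\) satisfy \(y(S)>t\). That is, it determines a Boolean threshold function. After a small change of the threshold and a rescaling, every non-constant threshold function with positive coefficients occurs on a non-empty open part of \(\Omega\). Each of these functions therefore needs a set of its own in Lemma 3.

Let \(\tau_n\) be the number of all threshold functions of \(n\) variables. Each can be written with non-zero coefficients, and these can be made positive by complementing variables. Hence
\[
2^{T_1+\dots+T_d}\ge(\tau_n-2)/2^n.
\]
Zuev [23] proved that \(\log_2\tau_n=(1+o(1))n^2\).

A mixed perceptron can instead follow a comparator network of depth \(O(\log n)\); see Ajtai, Komlós & Szemerédi [1]. A comparator on the pairs \((x_i,y_i)\) and \((x_j,y_j)\) computes \(h=\theta(x_i-x_j)\) and the larger and smaller of \(x_i,x_j\). It gives the mass \(\rho(y_i+h-1)+\rho(y_j-h)\) to the larger number and the rest of \(y_i+y_j\) to the smaller one. This takes a constant number of units and layers. After sorting, one more hidden layer evaluates (2). This completes the proof of the following theorem.

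**Theorem 5** *INDEX with variable masses can be solved by a mixed perceptron with \(O(n\log n)\) units. Every ReLU perceptron that solves it has at least \((1-o(1))n^2\) hidden units, whatever its number of layers. If it has \(m\) layers and width \(W\), then also \((W+1)^{m-1}\ge2^n-1\).*

### 3.6 No accurate approximation with few layers and small weights

The estimate (9) satisfies \(H\le E\le H+\frac\eta2\) for every \(\eta>0\). So a ReLU perceptron with \(O(\log n)\) layers and width \(O(n^2)\) approximates \(H\) arbitrarily well, with weights that grow like \(1/\eta\). We show that, at fixed depth and width, the weights must grow polynomially with the accuracy, down to accuracy about \(2^{-n}\).

Let \(y_i=2^{-i}\) and \(2\le k\le n\). Let \(f\) be a ReLU \(m\)-LP of width \(W\) with \(|f-H|\le2^{-k-4}\). Suppose that, for each unit, the absolute values of the incoming weights sum to at most \(\Lambda\). Put \(\delta=2^{-k-1}\), \(t_j=(j+\frac12)2^{-k}\), and
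\[
\Delta(t,S)=f(t\mathbf 1+\delta\mathbf 1_S)-f(t\mathbf 1).
\]
For \(j=1,\dots,2^k-2\), choose \(S_j\) with \(y(S_j)=j2^{-k}\). By (6), the corresponding increment of \(H\) is \(\delta\) at \(t_{j-1}\) and 0 at \(t_j\). Hence
\[
\Delta(t_{j-1},S_j)-\Delta(t_j,S_j)\ge\delta-4\cdot2^{-k-4}=\delta/2. \tag{10}
\]

Let \(\alpha_l(t)\) be the vector of arguments of hidden layer \(l\) on input \(t\mathbf 1\), and let \(M_l\) be the weight matrix of that layer. The increments of the layer outputs satisfy
\[
e_0=\delta\mathbf 1_S,\qquad e_l=\rho(\alpha_l+M_le_{l-1})-\rho(\alpha_l),
\]
and \(\|M_le_{l-1}\|_\infty\le\delta\Lambda^l\). In this recursion we may therefore replace \(\alpha_l\) by its coordinatewise truncation \(\bar\alpha_l\) to \([-\delta\Lambda^l,\delta\Lambda^l]\). The function \(\rho(\alpha+b)-\rho(\alpha)\) is 1-Lipschitz in \(\alpha\) and in \(b\). By induction on the layers we get, for every \(S\),
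\[
|\Delta(t,S)-\Delta(t',S)|\le\sum_{l=1}^{m-1}\Lambda^{m-l}\,\|\bar\alpha_l(t)-\bar\alpha_l(t')\|_1. \tag{11}
\]
By Lemma 3, each coordinate of \(\alpha_l(t)\) has at most \((W+1)^{l-1}\) affine pieces. Its truncation thus has total variation at most \(2\delta\Lambda^l(W+1)^{l-1}\). Summing (10) over \(j\) and using (11) gives
\[
(2^k-2)\,\frac\delta2\le2\delta\Lambda^m\sum_{l=1}^{m-1}W(W+1)^{l-1}\le2\delta\Lambda^m(W+1)^{m-1},
\]
which proves the following theorem.

**Theorem 6** *Let \(y_i=2^{-i}\) and \(2\le k\le n\). Suppose that a ReLU \(m\)-LP of width \(W\) approximates \(H\) on \([0,1]^n\) with uniform error at most \(2^{-k-4}\), and that the incoming weights of each unit have absolute sum at most \(\Lambda\). Then \(4\Lambda^m(W+1)^{m-1}\ge2^k-2\). In particular, if \(W\) and \(\Lambda\) are polynomial in \(n\), then error \(2^{-n-4}\) requires \(\Omega(n/\log n)\) layers.*

## 4 Concluding Remarks

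We asked how many layers a ReLU perceptron of limited width needs for two selection problems that a mixed perceptron solves with three layers. At sufficiently large polynomial width, \(O(\log n)\) layers suffice for QUANTILE, whereas INDEX with masses \(2^{-i}\) needs \(\Theta(n/\log n)\). The difference arises where the numbers are almost equal. A continuous perceptron then holds their order only in very small signals, and it cannot compare the mass of a set encoded in these signals with the much larger common value \(t\). It has to locate \(t\) among all subset sums before it can use the order.

The method of Section 3.2 applies to every hard-limiting perceptron of the classical type. Let \(f\) be continuous and affine on the cells of \(K\) hyperplanes \(z_i(x)=0\). Let \(v\) be parallel to none of them, and scale the \(z_i\) so that \(z_i(x+v)=z_i(x)+1\). Suppose that, off the hyperplanes, \(f'(x;v)=F(\{i\mid z_i(x)>0\})\) is computed by a hard-limiting \(m\)-LP with these \(K\) tests as its first layer. Integration along the ray \(x-sv\), \(s\ge0\), shows that \(f(x)-\widehat F(z(x))\) is the affine function that agrees with \(f\) where all \(z_i\) are negative. By Lemma 2, \(f\) then has an exact ReLU perceptron with \(m+\lceil\log_2K\rceil+2\) layers, of size polynomial in that of the given perceptron. By (3), the slope of \(H\) in direction \(\mathbf 1\) is also computed almost everywhere by a small hard-limiting network, but there the second layer reads the inputs directly. Theorem 3 shows that these connections, which skip one layer, make such a conversion impossible.

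The results of [24] depend on the inputs being real numbers, and so does Theorem 3. On a finite grid, steep ReLU ramps can replace the comparison units of Theorem 1. The proof of Theorem 6, however, uses only inputs that are multiples of \(2^{-k-1}\). For polynomially bounded width and weights, the need for \(\Omega(n/\log n)\) layers therefore persists on inputs with \(n+1\) binary digits.

Two questions are not settled here. For variable masses we have proved only lower bounds for ReLU perceptrons. For sorting itself, our method gives no superpolynomial bound, because the sorted values have only \(O(n^2)\) different germs on any line. Three layers of width \(2^{O(n\log n)}\) suffice for the maximum; see Zimmermann [22]. We do not know whether a fixed number of layers suffices at polynomial width.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, Sorting in \(c\log n\) parallel steps, *Combinatorica* 3, 1983.

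[2] R. Arora, A. Basu, P. Mianjy and A. Mukherjee, Understanding deep neural networks with rectified linear units, *ICLR*, 2018.

[3] P.L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *Journal of Machine Learning Research* 20, 2019.

[4] F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff, Two ReLU layers is all you need, arXiv:2610.28587, 2026.

[5] A. Dutta, I. Safran and P. Valiant, The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network, arXiv:2602.07219, 2026.

[6] A. Griewank, On stable piecewise linearization and generalized algorithmic differentiation, *Optimization Methods and Software* 28, 2013.

[7] C. Hertrich and L. Sering, ReLU neural networks of polynomial size for exact maximum flow computation, *IPCO*, 2023.

[8] N. Krishnan and E. Mossel, Depth lower bounds for ReLU networks with binary inputs, arXiv:2606.18540, 2026.

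[9] Y. Li and S. Osher, A new median formula with applications to PDE based denoising, *Communications in Mathematical Sciences* 7, 2009.

[10] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, 1983.

[11] J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, *SIAM Journal on Mathematical Analysis* 53, 2021.

[12] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio, On the number of linear regions of deep neural networks, *NIPS*, 2014.

[13] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693, 2026.

[14] W. Ogryczak and A. Tamir, Minimizing the sum of the \(k\) largest functions in linear time, *Information Processing Letters* 85, 2003.

[15] M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein, On the expressive power of deep neural networks, *ICML*, 2017.

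[16] I. Safran, A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory, arXiv:2601.01417, 2026.

[17] I. Safran, Every layer counts: an exponential \(L_2\) depth hierarchy for ReLU networks, arXiv:2608.23877, 2026.

[18] M. Sugeno, *Theory of Fuzzy Integrals and Its Applications*, Ph.D. thesis, Tokyo Institute of Technology, 1974.

[19] M. Telgarsky, Benefits of depth in neural networks, *COLT*, 2016.

[20] V. Torra and Y. Narukawa, The \(h\)-index and the number of citations: two fuzzy integrals, *IEEE Transactions on Fuzzy Systems* 16, 2008.

[21] G. Vardi, D. Reichman, T. Pitassi and O. Shamir, Size and depth separation in approximating benign functions with neural networks, *COLT*, 2021.

[22] J.P. Zimmermann, Two hidden layers suffice: the caterpillar net, arXiv:2610.26795, 2026.

[23] Yu.A. Zuev, Asymptotics of the logarithm of the number of threshold functions of the algebra of logic, *Soviet Mathematics Doklady* 39, 1989.

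[24] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The minimal number of layers of a perceptron that sorts, Memorandum COSOR 92-06, Eindhoven University of Technology, 1992.
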